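\documentclass[11pt]{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\remp}{R_{\rm emp}}
\newcommand{\rpop}{R_{\rm pop}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}
\title{\textbf{A Tight Lower Bound for Uniformly Stable Algorithms\\ on Every Distribution}}
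\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Uniform stability is one of the main tools for bounding generalization error. For $\gamma$-stable algorithms and $L$-bounded losses, \citet{liu2020} proved a lower bound $\Omega(\gamma+L/\sqrt n)$ with constant probability. Recent works \citep{nguyen2026a,dewasurendra2026,nguyen2026b} show that the worst-case rate at failure probability $\delta=e^{-p}$ is $\min\{L,\gamma p+L\sqrt{p/n}\}$. These lower bounds assert that a hard distribution exists, and they leave open what stability guarantees on a given one. We answer this question up to universal constants. For every distribution of binary-labeled examples that is not essentially a point mass, we construct a deterministic $\gamma$-stable algorithm whose error is at least an explicit function of the masses of the atoms, for all small $\delta$ at once. We also prove a matching upper bound. In particular, the worst-case rate is attained on every nonatomic distribution and on every uniform distribution over $n$ points, and in VC dimension $d$ the term $\gamma p$ becomes $\min\{\gamma p,L\sqrt{d/n}\}$. Finally, when $\gamma=\Ocal(L/\sqrt n)$, we attain the worst-case rate in time polynomial in $n$ and $1/\delta$.
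\end{abstract}

\section{Introduction}

A basic task of learning theory is to explain when a small training error implies a small test error. Bounds based on model complexity do this through uniform convergence. They have long been available in forms that depend on the distribution and become smaller when the data are simpler. However, they ignore how the predictor is found, and they say little about models that can fit arbitrary labels.

Algorithmic stability looks at the learning rule instead. The idea goes back to work on local rules \citep{rogers1978,devroye1979}, and it now covers regularized risk minimization \citep{bousquet2002} and stochastic gradient descent \citep{hardt2016}. The usual stability bounds are the same for all distributions. This paper determines, distribution by distribution, how far they can be improved.

Let $P$ be a distribution on $\Xcal\times\Ycal$, and let $\Scal=(z_1,\dots,z_n)$ consist of i.i.d.\ examples $z_i=(x_i,y_i)$ from $P$. All spaces are standard Borel and all maps are measurable. An algorithm $\Acal$ turns $\Scal$ into a predictor $\Acal_\Scal:\Xcal\to\Ycal$. Given a loss $\ell:\Ycal\times\Ycal\to[0,L]$, the population and empirical risks of a predictor $h$ are
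\begin{equation}
\rpop(h)=\E_{(x,y)\sim P}[\ell(h(x),y)],\qquad \remp(h)=\frac1n\sum_{i=1}^n\ell(h(x_i),y_i),
\end{equation}
and its generalization error is $\Delta_\Scal(h)=\rpop(h)-\remp(h)$. Following \citet{bousquet2002}, we call $\Acal$ (uniformly) $\gamma$-stable if
\begin{equation}
|\ell(\Acal_\Scal(x),y)-\ell(\Acal_{\Scal'}(x),y)|\le\gamma
\end{equation}
for all $(x,y)\in\Xcal\times\Ycal$ and all $\Scal,\Scal'\in(\Xcal\times\Ycal)^n$ that differ in one example.

\citet{liu2020} built a distribution on $8n^2$ points and a $\gamma$-stable algorithm whose error is $\Omega(\gamma+L/\sqrt n)$ with probability at least $3/64$, and they asked about smaller probabilities. That question has since been answered. Over all distributions and all $\gamma$-stable algorithms, the largest error that occurs with probability $\delta=e^{-p}$ has order
\begin{equation}\label{worst}
\min\Big\{L,\ \gamma p+L\sqrt{p/n}\Big\}.
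\end{equation}
So the size of the lower bound cannot be increased by more than a constant factor. Its weakness is that the distribution is chosen along with the algorithm. It does not exclude much better guarantees for Gaussian data, for a small alphabet, or for any other distribution fixed in advance. We remove this weakness.

\begin{thm}[informal]\label{informal}
Let $P$ be any distribution with binary labels. Let $\pi_1,\pi_2,\dots$ be the masses of its atoms and $\pi_{\rm c}$ the remaining mass, and assume for simplicity that no atom has mass above $1/2$. For $8\le p\le n$, the largest generalization error that a $\gamma$-stable algorithm incurs on $P$ with probability $e^{-p}$ is, up to universal constants,
\begin{equation}
\min\{\gamma p,L\}\,\pi_{\rm c}+\sum_{j}\min\Big\{\gamma p\,\pi_j,\ L\pi_j,\ L\sqrt{\pi_j/n}\Big\}+L\sqrt{p/n}.
\end{equation}
One deterministic algorithm, under the absolute loss, attains this order for all $p$ simultaneously.
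\end{thm}

The formal statements are Theorems \ref{lower} and \ref{upper}. They also cover $p>n$ and every $P$ whose largest atom has mass at most $1-1/n$. Applied to any nonatomic distribution, the lower bound recovers \eqref{worst}. The upper bound is never worse than \eqref{worst} by more than a constant factor, and it can be smaller by a power of $n$. We deduce the optimal rate for stable algorithms over each VC class (Corollary \ref{vc}) and on power laws (Corollary \ref{zipf}). We also show that, for $\gamma=\Ocal(L/\sqrt n)$, restricting the running time to a polynomial in $n$ and $1/\delta$ does not improve \eqref{worst} (Theorem \ref{efficient}).

\subsection{Review of upper and lower bounds}

Write $p=\log(1/\delta)$. \citet{bousquet2002} showed that, with probability at least $1-\delta$,
\begin{equation}
\Delta_\Scal(\Acal_\Scal)=\Ocal\Big(\gamma\sqrt{np}+L\sqrt{p/n}\Big).
\end{equation}
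The work of \citet{feldman2018,feldman2019} reduced the first term to $\gamma(p+\log n)\log n$, and \citet{bousquet2020} reduced it to $\gamma p\log n$. The last logarithm was removed by \citet{nguyen2026a}, who proved
\begin{equation}\label{logfree}
\Delta_\Scal(\Acal_\Scal)=\Ocal\Big(\gamma p+L\sqrt{p/n}\Big).
\end{equation}
\citet{nguyen2026b} make the second term depend on the variance of the loss, while the first term remains $\gamma p$. Our upper bound uses \eqref{logfree} as a tool. Our lower bounds do not depend on it.

On the other side, \citet{bousquet2020} proved a lower bound for their moment inequality, without a bounded-loss algorithm that realizes it. The algorithm of \citet{liu2020} takes a scaled majority vote in each coordinate. \citet{dewasurendra2026} obtained the full rate \eqref{worst} with one regression problem that works for all $p$ up to order $n$. There, a stable ramp turns a rare and unique extreme feature into an error of order $\gamma p$. \citet{nguyen2026b} also give a learning problem that attains \eqref{worst} for all $p$. These are the closest results to ours. We borrow the coordinatewise vote from \citet{liu2020}. The use of ramps around rare events, with all confidence levels in one problem, appears in \citet{dewasurendra2026}. The new step is to find suitable rare events inside an arbitrary given distribution.

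\subsection{Other related works}

Our starting point is a randomized vote, which is an instance of the exponential mechanism of \citet{mcsherry2007}. The generalization error of such differentially private algorithms is studied by \citet{bassily2016} and, for discrete data, by \citet{rodriguez2021}. The sum $\sum_j\min\{\pi_j,\sqrt{\pi_j/n}\}$ is familiar from estimates of the expected $\ell_1$ error of the empirical distribution \citep{berend2013}.

To derandomize the vote we use random thresholds, as in correlated sampling \citep{kleinberg2002}. \citet{bun2023} and \citet{kalavasis2023} use correlated sampling to turn private algorithms into replicable ones. Our greedy packing follows the maximal coding argument of \citet{feinstein1954}, and building Lipschitz maps from padded sets is standard in metric geometry \citep{lee2005}. The efficient construction combines exponential clocks \citep{miller2013}, isolation by hashing \citep{valiant1986} and trellis decoding \citep{wolf1978}.

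\section{Preliminaries}

We first define the rate that appears in our theorems, and then collect the inequalities needed to prove them. Logarithms are natural and $a_+=\max\{a,0\}$.

List the masses of the atoms of $P$ as $\pi_1\ge\pi_2\ge\cdots$, padded with zeros, and put $\pi_{\rm c}=1-\sum_j\pi_j$ and $q=1-\pi_1$. Let $z^*$ be an atom of mass $\pi_1$, or any example if there are no atoms. Thus $P(z\ne z^*)=q$. We assume $nq\ge1$, which says that on average at least one training example differs from $z^*$. For $0<\eps\le1$ and $p>0$, define
\begin{equation}
D(\eps)=\eps\pi_{\rm c}+\sum_{j\ge2}\min\Big\{\eps\pi_j,\sqrt{\frac{\pi_j}{n}}\Big\},
\qquad
s(p)=\begin{cases}\sqrt{qp/n}, & p\le nq,\\[3pt]
\min\Big\{1,\dfrac{p}{n\log(ep/(nq))}\Big\}, & p>nq,\end{cases}
\end{equation}
and
\begin{equation}\label{psi}
\Psi(p)=L\,D\big(\min\{1,\gamma p/L\}\big)+L\,s(p).
\end{equation}
The functions $D$ and $s$ are nondecreasing, while $D(\eps)/\eps$ and $s(p)/p$ are nonincreasing. Hence
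\begin{equation}\label{doubling}
\Psi(p)\le\Psi(\lambda p)\le\lambda\Psi(p)\qquad\text{for all }\lambda\ge1.
\end{equation}
The definitions also give
\begin{equation}\label{sbounds}
D(\eps)\le\eps q,\qquad \min\{q,\sqrt{qp/n}\}\le s(p)\le\min\{1,\sqrt{p/n}\}.
\end{equation}

We will use two elementary facts. The Paley--Zygmund inequality gives $\P(Y>\E[Y]/2)\ge\E[Y]^2/(4\E[Y^2])$ for $Y\ge0$ with $0<\E[Y^2]<\infty$. Also, if $X$ has variance $v$ and is a sum of independent centered variables bounded by $b$ in absolute value, then expanding the fourth power gives
\begin{equation}\label{fourth}
\E[X^4]\le3v^2+b^2v.
\end{equation}

\begin{lem}[anti-concentration of binomial variables]\label{binomial}
Let $B$ be binomial with parameters $n$ and $\theta$, where $\theta\le\min\{q,1/2\}$, $\theta(1-\theta)\ge q/8$ and $nq\ge1$. For every $p\ge1$,
\begin{equation}
\P\Big(\frac Bn-\theta\ge\frac{s(p)}{200}\Big)\ge e^{-8p}.
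\end{equation}
\end{lem}

\begin{proof}
Put $\mu=nq$, and suppose first that $p\le\mu$. Split the trials into $k=\lfloor p\rfloor\ge p/2$ blocks, each of size at least $n/(2k)$. The centered sum $X$ of a block has variance $v\ge\mu/(16k)\ge1/16$, so $\E[X^4]\le19v^2$ by \eqref{fourth}. H\"older's inequality gives $\E|X|\ge v^{3/2}/\sqrt{\E[X^4]}\ge\sqrt{v/19}$, and therefore $\E[X_+]\ge\sqrt{v/76}$. By Paley--Zygmund, $X>\sqrt{v/304}$ with probability at least $1/304\ge e^{-6}$. If this happens in every block, then $B-n\theta\ge\sqrt{\mu k/4864}$. Thus
\begin{equation}\label{gaussian}
\P\big(B-n\theta\ge\sqrt{\mu p}/100\big)\ge e^{-6p},
\end{equation}
which settles this case.

Now let $p>\mu$ and $u=ns(p)$, so that $\mu\le u\le\min\{n,p\}$. If $u\le2\mu$, apply \eqref{gaussian} with $\mu$ in place of $p$. Otherwise let $k=\lceil u\rceil\le\min\{n,2u\}$. Then $k-n\theta\ge u-\mu\ge u/2$, and
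\[
\P(B=k)\ge\Big(\frac{n\theta}{k}\Big)^k(1-\theta)^n\ge\exp\Big(-k\log\frac{8k}{\mu}-2\mu\Big).
\]
This is at least $e^{-8p}$, because $k\log(8k/\mu)\le2u\log(16p/\mu)\le6u\log(ep/\mu)\le6p$.
\end{proof}

Lemma \ref{binomial} will supply the term $s$ of the lower bound. The next lemma will supply the term $D$.

\begin{lem}[advantage of a randomized vote]\label{vote}
Let $X$ be a sum of independent centered variables bounded by $2$ in absolute value, and let $v=\Var(X)$. For $0<\eps\le1$,
\begin{equation}
\E[X\tanh(\eps X)]\ge\tfrac15\min\{\eps v,\sqrt v\}.
\end{equation}
\end{lem}

\begin{proof}
Assume $v>0$. By Cauchy--Schwarz and \eqref{fourth}, $\E|X|^3\le v\sqrt{3v+4}\le v(2\sqrt v+2)$. Since $\tanh t\ge t/(1+t)$ for $t\ge0$, another application of Cauchy--Schwarz gives
\[
\E[X\tanh(\eps X)]\ge\E\Big[\frac{\eps X^2}{1+\eps|X|}\Big]\ge\frac{\eps v^2}{v+\eps\E|X|^3}\ge\frac{\eps v}{3+2\eps\sqrt v}.
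\]
The last denominator is at most $5\max\{1,\eps\sqrt v\}$.
\end{proof}

We quote two concentration results. Write $Pf=\E_{z\sim P}[f(z)]$ and $P_\Scal f=\frac1n\sum_if(z_i)$.

\begin{lem}[\citealp{bennett2002}]\label{bernstein}
Let $V=\max_f(P_\Scal f-Pf)$, where $f$ ranges over finitely many functions with values in $[-1,1]$ and variance at most $v$. For every $p>0$, with probability at least $1-e^{-p}$,
\begin{equation}
V\le\E V+\sqrt{\frac{2(v+4\E V)p}{n}}+\frac{2p}{3n}\le2\E V+\sqrt{\frac{2vp}{n}}+\frac{3p}{n}.
\end{equation}
\end{lem}

For a single function we have $\E V=0$, and Lemma \ref{bernstein} is Bernstein's inequality. The lower bound needs only this case.

\begin{lem}[\citealp{nguyen2026a}, Corollary 1]\label{nn}
Suppose that each training set $\Scal$ of size $n$ determines a function $f_\Scal$ with values in $[0,L]$, and that replacing one example changes $f_\Scal$ by at most $\gamma$ at every point. Then, for every distribution $P$ and every $p\ge2$,
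\begin{equation}
\big(\E|Pf_\Scal-P_\Scal f_\Scal|^p\big)^{1/p}\le33\gamma p+L\sqrt{2p/n}.
\end{equation}
\end{lem}

\section{Main Result}

We now show that $\Psi$ is the right rate on every distribution. All our lower bounds use $\Ycal=[-1,1]$ and the absolute loss
\begin{equation}\label{loss}
\ell(\hat y,y)=\frac L2\,|\hat y-y|\in[0,L].
\end{equation}
For $y=\pm1$, this is $L$ times the error probability of a random sign with mean $\hat y$.

\begin{thm}[lower bound]\label{lower}
Let $P$ be any distribution on $\Xcal\times\{-1,1\}$, let $\gamma,L>0$, and suppose $nq\ge1$. There is a deterministic algorithm $\Acal$, which is $\gamma$-stable for the loss \eqref{loss} and ignores the order of the examples, such that for every $0<\delta\le e^{-8}$,
\begin{equation}
\P\Big(\rpop(\Acal_\Scal)-\remp(\Acal_\Scal)\ge2^{-22}\,\Psi\big(\log\tfrac1\delta\big)\Big)\ge\delta.
\end{equation}
\end{thm}

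\begin{proof}
The plan is as follows. For each integer $k\ge1$ we consider a randomized majority vote with inverse temperature about $\gamma k/L$. Its error has the size that we want at probability $e^{-\Ocal(k)}$. Moreover, replacing $L/\gamma$ examples changes its output probabilities by a factor of at most $e^{4k}$. We use this to find sets of training samples, called cores, such that a single predictor overfits every sample in a core. The cores are $L/\gamma$ replacements apart, and those of level $k$ have total probability about $e^{-8k}$. The separation leaves a stable algorithm enough room to move from one predictor to another. Adding a fixed predictor $h_0$ accounts for the sampling term.

Dividing $\ell$ and $\gamma$ by $L$, we assume $L=1$.

\proofpart{Part 1: partition the domain and choose $h_0$}

Partition $\Xcal$ into finitely many cells as follows. Make finitely many atoms of the marginal distribution of $x$ into singleton cells, so that its other atoms have total mass at most $1/(2n)$. Put these other atoms into one remainder cell. The marginal is nonatomic on the rest of $\Xcal$, so we can split the rest into finitely many cells of mass at most $1/(2n)$. Let $w_1,\dots,w_m$ be the masses of all the cells. We claim that, for every $0<\eps\le1$,
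\begin{equation}\label{cells}
D(\eps)\le2\sum_{j:\,w_j\le1/2}\min\Big\{\eps w_j,\sqrt{\frac{w_j}{n}}\Big\}+3s(1).
\end{equation}
Indeed, the nonatomic cells contribute exactly $\eps\pi_{\rm c}$ to the sum on the right. A singleton cell carries at most two atoms of $P$, each no heavier than the cell, so twice the sum also covers all singleton cells with $w_j\le1/2$. The remainder cell contributes at most $1/(2n)\le\sqrt{q/n}=s(1)$ to $D(\eps)$. Finally, at most one cell has mass above $1/2$. It is a singleton, and it contributes at most $2s(1)$ because every atom counted in $D$ has mass at most $q$.

We identify $h\in[-1,1]^m$ with the predictor that equals $h_j$ on cell $j$. For $z=(x,y)$ with $x$ in cell $j$ and $y=\pm1$, put $W(z)=y\be_j\in\mathbb R^m$, where $\be_j$ is the $j$th standard basis vector. The loss of $h$ at $z$ is $(1-\langle h,W(z)\rangle)/2$, so
\begin{equation}\label{linear}
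\Delta_\Scal(h)=\frac{\langle h,T(\Scal)\rangle}{2n},\qquad\text{where } T(\Scal)=\sum_{i=1}^n\big(W(z_i)-\E W\big).
\end{equation}
The variances $v_j=\Var(T_j)=n\Var(W_j)$ satisfy
\begin{equation}\label{variances}
v_j\ge nw_j(1-w_j),\qquad \sum_jv_j\le n\,\E\|W(z)-W(z^*)\|_2^2\le4nq.
\end{equation}

We also identify a training set with its histogram on $\{1,\dots,m\}\times\{-1,1\}$. There are finitely many histograms of $n$ examples, and we keep those of probability zero. Let $\dist(\Scal,\Scal')$ be half the $\ell_1$ distance between two histograms. One replacement moves a histogram by distance at most $1$, and
\begin{equation}\label{lipschitz}
\|T(\Scal)-T(\Scal')\|_1\le2\dist(\Scal,\Scal').
\end{equation}

To choose $h_0$, note that $|\E W_j|\le\pi_1$ for singleton cells, that $|\E W_j|\le1/2$ for the other cells, and that $\sum_j|\E W_j|\le1$. The average of $\Var\langle h,W\rangle$ over $h\in\{-1,1\}^m$ is therefore
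\[
\sum_j\Var(W_j)=1-\sum_j(\E W_j)^2\ge1-\max\{\pi_1,1/2\}\ge q/2.
\]
Pick $h_0\in\{-1,1\}^m$ with $\Var\langle h_0,W\rangle\ge q/2$, and let $\theta=P(h_0(x)=y)$. This variance equals $4\theta(1-\theta)$, so $\theta(1-\theta)\ge q/8$. Changing the sign of $h_0$ if necessary, we have $\theta\le1/2$. One of the events $\{h_0(x)=y\}$ and $\{h_0(x)\ne y\}$ misses $z^*$, so $\theta\le q$. Now $\Delta_\Scal(h_0)=B/n-\theta$, where $B$ counts the examples that $h_0$ labels correctly. Thus $\Delta_\Scal(h_0)$ has mean zero and variance at most $q/n$, and Lemma \ref{binomial} gives
\begin{equation}\label{sampling}
\P\big(\Delta_\Scal(h_0)\ge s(k)/200\big)\ge e^{-8k}\qquad\text{for all }k\ge1.
\end{equation}

\proofpart{Part 2: analyze a randomized majority vote}

For an integer $k\ge1$, let $\eps_k=\min\{1,\gamma k\}$. Given $\Scal$, draw $\sigma\in\{-1,1\}^m$ with probability
\begin{equation}
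Q_k(\sigma\mid\Scal)=\frac{\exp(\eps_k\langle\sigma,T(\Scal)\rangle)}{\sum_{\tau\in\{-1,1\}^m}\exp(\eps_k\langle\tau,T(\Scal)\rangle)}.
\end{equation}
Applying \eqref{lipschitz} to the numerator and the denominator shows that
\begin{equation}\label{private}
Q_k(\sigma\mid\Scal')\ge e^{-4k}Q_k(\sigma\mid\Scal)\qquad\text{whenever }\dist(\Scal,\Scal')\le1/\gamma.
\end{equation}
Given $\Scal$, the coordinates $\sigma_j$ are independent with means $\tanh(\eps_kT_j)$. Hence the conditional mean of $\Delta_\Scal(\sigma)$ is
\[
G_k(\Scal)=\frac1{2n}\sum_jT_j\tanh(\eps_kT_j).
\]
Let $g_k=\E[G_k(\Scal)]$. Since $t\tanh(\eps_kt)\le\eps_kt^2$, \eqref{variances} gives
\begin{equation}\label{gupper}
g_k\le2\eps_kq.
\end{equation}
If $w_j\le1/2$, then $v_j\ge nw_j/2$, and Lemma \ref{vote} shows that cell $j$ contributes at least $\frac1{20}\min\{\eps_kw_j,\sqrt{w_j/n}\}$ to $g_k$. Every cell makes a nonnegative contribution. Together with \eqref{cells}, this yields
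\begin{equation}\label{glower}
\Psi(k)=D(\eps_k)+s(k)\le40g_k+4s(k).
\end{equation}

Next we bound the variance of $\Delta_\Scal(\sigma)$. Its conditional variance is at most $\|T\|_2^2/(4n^2)$, which has mean at most $q/n$. The map $t\mapsto t\tanh(\eps_kt)$ is $2$-Lipschitz, so one replacement changes $G_k$ by at most $2/n$. Let $\Scal^i$ be obtained by resampling $z_i$. It differs from $\Scal$ with probability at most $2q$, so the Efron--Stein inequality gives
\[
\Var(G_k)\le\frac12\sum_{i=1}^n\E\big[(G_k(\Scal)-G_k(\Scal^i))^2\big]\le\frac{4q}{n}.
\]
Altogether, $\Var(\Delta_\Scal(\sigma))\le5q/n$.

Call level $k$ \emph{active} if $g_k\ge16\sqrt{qk/n}$. For an active level, \eqref{gupper} gives $16\sqrt{qk/n}\le2q$ and $256qk/n\le g_k^2\le2\gamma kq\,g_k$. That is,
\begin{equation}\label{active}
k\le\frac{nq}{64}\qquad\text{and}\qquad g_k\ge\frac{128}{\gamma n}.
\end{equation}
In particular, only finitely many levels are active. Call a pair $(\Scal,\sigma)$ \emph{$k$-good} if
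\begin{equation}
\Delta_\Scal(\sigma)\ge g_k/2\qquad\text{and}\qquad\Delta_\Scal(h_0)\ge-g_k/4.
\end{equation}
If $k$ is active and $\sigma$ is drawn from $Q_k(\cdot\mid\Scal)$, Chebyshev's inequality gives
\begin{equation}\label{good}
\P\big((\Scal,\sigma)\text{ is not $k$-good}\big)\le\frac{20q}{ng_k^2}+\frac{16q}{ng_k^2}\le\frac{36}{256}<\frac14.
\end{equation}

Finally, every level $k$ satisfies at least one of the following:
\begin{equation}\label{dichotomy}
\text{(a) }\ \Psi(k)\le644\,s(k);\qquad\qquad\text{(b) }\ k\text{ is active and }\Psi(k)\le41g_k.
\end{equation}
If $g_k\le16s(k)$, then (a) follows from \eqref{glower}. Otherwise \eqref{glower} gives $\Psi(k)\le41g_k$, and \eqref{sbounds} gives $g_k>16\min\{q,\sqrt{qk/n}\}$. Since $g_k\le2q$, the minimum must be its second entry, so $k$ is active.

\proofpart{Part 3: pack well-separated cores}

For a set $C$ of histograms, let $N(C)=\{\Scal:\dist(\Scal,C)<1/\gamma\}$, with $N(\emptyset)=\emptyset$. Write $\P(C)$ for $\P(\Scal\in C)$.

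\smallskip
\noindent\emph{Claim. Let $k$ be active, and let $F$ be a set of histograms with $\P(F)\le1/4$. There are $\sigma\in\{-1,1\}^m$ and a set $C$ disjoint from $F$ such that $(\Scal,\sigma)$ is $k$-good for all $\Scal\in C$, and}
\begin{equation}\label{core}
0<\P(C)\le e^{-8k},\qquad\P(N(C))\le2e^{4k}\,\P(C).
\end{equation}

To prove the claim, define for $\sigma\in\{-1,1\}^m$ and $u>0$
\[
C_{\sigma,u}=\{\Scal\notin F:\ (\Scal,\sigma)\text{ is $k$-good and }Q_k(\sigma\mid\Scal)\ge u\}.
\]
Integrating over $u$ weights each pair $(\Scal,\sigma)$ by $Q_k(\sigma\mid\Scal)$. Hence $\sum_\sigma\int_0^\infty\P(C_{\sigma,u})\,du$ is the probability that $\Scal\notin F$ and the vote produces a $k$-good pair. By \eqref{good}, it exceeds $1/2$. On the other hand, \eqref{private} shows that $Q_k(\sigma\mid\Scal)\ge e^{-4k}u$ on $N(C_{\sigma,u})$, so
\[
\sum_\sigma\int_0^\infty\P(N(C_{\sigma,u}))\,du\le e^{4k}\sum_\sigma\E[Q_k(\sigma\mid\Scal)]=e^{4k}.
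\]
Comparing the two sums, we find a set $C=C_{\sigma,u}$ with $\P(C)>0$ and $\P(N(C))\le2e^{4k}\P(C)$.

It remains to bound $\P(C)$ from above. For this fixed $\sigma$ we have $\Delta_\Scal(\sigma)=P_\Scal f-Pf$, where $f=\langle\sigma,W\rangle/2$ has variance at most $\E[(f(z)-f(z^*))^2]\le q$. The first inequality in \eqref{active} gives $k/n\le\frac18\sqrt{qk/n}$, and so
\[
\sqrt{\frac{2q\cdot8k}{n}}+\frac{3\cdot8k}{n}\le7\sqrt{\frac{qk}{n}}<\frac{g_k}{2}.
\]
Lemma \ref{bernstein} now gives $\P(C)\le\P(\Delta_\Scal(\sigma)\ge g_k/2)\le e^{-8k}$, which proves the claim.

We select the cores greedily, treating the active levels in increasing order. At level $k$, while the cores of that level have total probability less than $e^{-8k}$, we add one more by applying the claim. Each time, $F$ is the union of the sets $N(C)$ over all cores chosen so far, at all levels. By \eqref{core}, the total probability of the cores of any level $k$ never exceeds $2e^{-8k}$. Thus at every step
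\[
\P(F)\le\sum_{k\ge1}2e^{4k}\cdot2e^{-8k}=\frac{4}{e^4-1}<\frac14,
\]
and the claim does apply. The procedure ends, because each new core is nonempty and disjoint from the earlier ones, and there are finitely many histograms.

We obtain finitely many cores $C_a$ with predictors $\sigma_a$. Distinct cores are at distance at least $1/\gamma$. For each active $k$, the cores of level $k$ have total probability at least $e^{-8k}$.

\proofpart{Part 4: define $\Acal$ and verify its stability}

The algorithm computes the histogram of $\Scal$ and outputs
\begin{equation}\label{algorithm}
\Acal_\Scal=\frac12h_0+\frac12\sum_at_a(\Scal)\,\sigma_a,\qquad t_a(\Scal)=\big(1-2\gamma\dist(\Scal,C_a)\big)_+.
\end{equation}
To define it on all of $(\Xcal\times[-1,1])^n$, we first round each training label to its sign, sending $0$ to $1$.

If $t_a(\Scal)$ and $t_b(\Scal)$ are both positive, then $\dist(C_a,C_b)<1/\gamma$, so $a=b$. Hence at most one term of the sum is nonzero, and $\Acal_\Scal\in[-1,1]^m$. If $\Scal$ and $\Scal'$ differ in one example, at most two of the weights $t_a$ change, each by at most $2\gamma$. Therefore $\|\Acal_\Scal-\Acal_{\Scal'}\|_\infty\le2\gamma$. The loss is $\frac12$-Lipschitz in the prediction, so $\Acal$ is $\gamma$-stable.

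\proofpart{Part 5: lower bound the generalization error}

Suppose that $t_a(\Scal)>0$ and that $C_a$ has level $k$. Then $\Scal$ is within distance $1/(2\gamma)$ of a point of $C_a$. By \eqref{linear}, \eqref{lipschitz} and \eqref{active},
\[
\Delta_\Scal(\sigma_a)\ge\frac{g_k}{2}-\frac1{2\gamma n}>0.
\]
Since $\Delta_\Scal(h)$ is linear in $h$, it follows that $\Delta_\Scal(\Acal_\Scal)\ge\Delta_\Scal(h_0)/2$ for every histogram $\Scal$.

Fix an integer $k\ge1$. In case (a) of \eqref{dichotomy}, the bound \eqref{sampling} shows that $\Delta_\Scal(\Acal_\Scal)\ge s(k)/400$ with probability at least $e^{-8k}$. In case (b), with probability at least $e^{-8k}$ the sample lies in a core $C_a$ of level $k$. There $t_a(\Scal)=1$, and $\Delta_\Scal(\Acal_\Scal)\ge-g_k/8+g_k/4=g_k/8$. As $644\cdot400<2^{18}$, both cases give
\begin{equation}\label{integer}
\P\big(\Delta_\Scal(\Acal_\Scal)\ge2^{-18}\Psi(k)\big)\ge e^{-8k}.
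\end{equation}
Given $\delta\le e^{-8}$, take $k=\lfloor\frac18\log\frac1\delta\rfloor\ge\frac1{16}\log\frac1\delta$. Then $e^{-8k}\ge\delta$, and $\Psi(k)\ge\frac1{16}\Psi(\log\frac1\delta)$ by \eqref{doubling}.
\end{proof}

\begin{rem}
The algorithm depends on $P,n,\gamma$ and $L$, but not on $\delta$. Theorem \ref{lower} therefore limits every bound that uses only stability and boundedness, even a bound that has full knowledge of $P$. If the loss may be any function of the output and the example, as in Lemma \ref{nn}, binary labels are no restriction: treat the whole example as the instance and give it the label $1$. We have not optimized the constants, which are smaller than those of \citet{liu2020}.
\end{rem}

The next theorem shows that the lower bound cannot be improved, beyond a constant factor, on any distribution that it covers.

\begin{thm}[upper bound]\label{upper}
Let $P$ be any distribution on $\Xcal\times\Ycal$ with $nq\ge1$. For every loss with values in $[0,L]$, every $\gamma$-stable algorithm $\Acal$ and every $0<\delta\le1/e$, with probability at least $1-\delta$,
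\begin{equation}
|\rpop(\Acal_\Scal)-\remp(\Acal_\Scal)|\le3000\,\Psi\big(\log\tfrac1\delta\big).
\end{equation}
\end{thm}

\begin{proof}
We use uniform convergence on the heavy atoms and stability on the rest of the domain. Assume $L=1$, and put $p=3\log(1/\delta)\ge3$, so that $4e^{-p}\le\delta$. By \eqref{doubling}, it suffices to prove that $|\Delta_\Scal(\Acal_\Scal)|\le930\Psi(p)$ with probability at least $1-4e^{-p}$.

Let $f_\Scal(z)$ be the loss of $\Acal_\Scal$ at $z$ minus its loss at $z^*$. Then $|f_\Scal|\le1$, $f_\Scal(z^*)=0$ and $\Delta_\Scal(\Acal_\Scal)=Pf_\Scal-P_\Scal f_\Scal$. One replacement changes $f_\Scal$ by at most $2\gamma$.

\proofpart{Part 1: the case $p>nq$}

Let $B$ count the examples different from $z^*$, and let $\mu=nq$ be its mean. Then $|\Delta_\Scal(\Acal_\Scal)|\le\min\{1,(\mu+B)/n\}$. Put $r=ep/\mu$ and $u=p/\log r\ge\mu$. Since $\log r\le\sqrt r$, we have $8u/(e\mu)=8r/(e^2\log r)\ge\sqrt r$. The Chernoff bound gives
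\[
\P(B\ge8u)\le\Big(\frac{e\mu}{8u}\Big)^{8u}\le r^{-4u}=e^{-4p}.
\]
Outside this event, $|\Delta_\Scal(\Acal_\Scal)|\le\min\{1,9u/n\}\le9s(p)$.

\proofpart{Part 2: the case $p\le nq$}

Write $\eps=\min\{1,\gamma p\}$ and $s=s(p)=\sqrt{qp/n}$, and note that $p/n\le s\le q$. Let $H$ be the finite set of atoms other than $z^*$ whose mass exceeds $1/(n\eps^2)$. Let $U$ be the complement of $H\cup\{z^*\}$, and let $w=P(U)\le q$. Then
\[
D(\eps)=\eps w+\sum_{z\in H}\sqrt{P(\{z\})/n}.
\]

The contribution of $H$ to $Pf_\Scal-P_\Scal f_\Scal$ is at most $V=\sum_{z\in H}|P_\Scal(\{z\})-P(\{z\})|$ in absolute value, and $\E V\le D(\eps)$. Moreover, $V$ is the maximum of $P_\Scal f-Pf$ over the functions that take values $\pm1$ on $H$ and vanish elsewhere. These have variance at most $q$. By Lemma \ref{bernstein}, with probability at least $1-e^{-p}$,
\begin{equation}\label{heavy}
V\le2D(\eps)+5s.
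\end{equation}

If $w=0$ we are done. Otherwise let $K$ be the number of examples in $U$, let $P_U$ be $P$ conditioned on $U$, and let $\widehat P_U$ be the empirical distribution of these $K$ examples. The contribution of $U$ is
\begin{equation}\label{light}
\Big(w-\frac Kn\Big)P_Uf_\Scal+\frac Kn\big(P_Uf_\Scal-\widehat P_Uf_\Scal\big),
\end{equation}
where the second term is absent if $K=0$. By Lemma \ref{bernstein}, with probability at least $1-2e^{-p}$ we have $|K/n-w|\le5s$, and hence $K/n\le6q$.

Now condition on the set of indices $i$ with $z_i\in U$ and on all examples outside $U$. The other $K$ examples are i.i.d.\ from $P_U$. If $K\ge1$, Lemma \ref{nn} applies to $f_\Scal+1$ with parameters $K$, $2\gamma$ and $2$ in place of $n$, $\gamma$ and $L$. By Markov's inequality, with conditional probability at least $1-e^{-p}$,
\[
|P_Uf_\Scal-\widehat P_Uf_\Scal|\le\min\Big\{2,\ e\big(66\gamma p+2\sqrt{2p/K}\big)\Big\}\le180\eps+8\sqrt{p/K}.
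\]
On these events, the absolute value of \eqref{light} is at most
\[
5s+180\eps(w+5s)+8\sqrt{6qp/n}\le180D(\eps)+925s.
\]
Adding \eqref{heavy} gives $|\Delta_\Scal(\Acal_\Scal)|\le182D(\eps)+930s$, with total failure probability at most $4e^{-p}$.
\end{proof}

If $n\ge2$ and no atom has mass above $1/n$, then $q\ge1/2$ and $D(\eps)=\eps q$. By \eqref{sbounds}, $\Psi(p)$ then has the order \eqref{worst}. So every such distribution is as hard as possible, at all confidence levels. This includes all nonatomic distributions and all uniform distributions on $n$ points.

\section{Further Results}

We apply the two theorems to VC classes and to power laws, and then turn to running time. For the uniform distribution on $N\ge2$ points, $q\ge1/2$ and
\begin{equation}\label{uniform}
D(\eps)=q\min\{\eps,\sqrt{N/n}\}.
\end{equation}

One might hope that an algorithm which is stable and also has low complexity satisfies a better bound than either property gives alone. In the worst case over distributions, this fails for every VC class.

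\begin{cor}[VC classes]\label{vc}
Let $\Hcal\subset\{-1,1\}^\Xcal$ be a countable class of finite VC dimension $d\ge1$, and let $n\ge2$. Consider algorithms that output convex combinations of members of $\Hcal$ and are $\gamma$-stable for the loss \eqref{loss}. Put
\begin{equation}
\rho(p)=\min\Big\{L,\ \min\big\{\gamma p,L\sqrt{d/n}\big\}+L\sqrt{p/n}\Big\}.
\end{equation}
For $p\ge8$, every such algorithm has error $\Ocal(\rho(p))$ with probability at least $1-e^{-p}$, on every distribution with binary labels. Conversely, there are one distribution and one such algorithm whose error is $\Omega(\rho(p))$ with probability at least $e^{-p}$, for all $p\ge8$.
\end{cor}

\begin{proof}
For binary labels, $\Delta_\Scal(h)$ is linear in $h$. The VC bound \citep[Theorem 6.8]{shalev2014} states that $\sup_{h\in\Hcal}|\Delta_\Scal(h)|=\Ocal(L\sqrt{(d+p)/n})$ with probability at least $1-e^{-p}$, and by linearity it extends to convex combinations. The smallest of this bound, \eqref{logfree} and $L$ is $\Ocal(\rho(p))$.

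For the converse, let $X_0$ be a shattered set of size $d$, and let $P$ be uniform on $X_0\times\{-1,1\}$. Carry out the construction of Theorem \ref{lower} with $\gamma/2$ in place of $\gamma$. By \eqref{uniform} and \eqref{sbounds}, the resulting rate is $\Omega(\rho(p))$. For each sign-valued predictor $\sigma$, fix $\bar\sigma\in\Hcal$ that agrees with it on $X_0$. Let $o$ be the average of two members of $\Hcal$ that are opposite on $X_0$. Replace the output \eqref{algorithm} by
\[
\frac12\bar h_0+\frac12\Big(o+\sum_at_a(\Scal)(\bar\sigma_a-o)\Big).
\]
This is a convex combination of members of $\Hcal$. It agrees with \eqref{algorithm} on $X_0$, so it has the same error almost surely. Since $\|\bar\sigma_a-o\|_\infty\le2$, the argument of Part 4 shows that it is $\gamma$-stable on the whole domain.
\end{proof}

Taking $\Hcal$ to contain all classifiers on $d$ points determines how large a hard domain must be. Suppose that $\gamma p\le L$ and that $\gamma p$ has larger order than $L\sqrt{p/n}$. Then an error of order $\gamma p$ with probability $e^{-p}$ is possible exactly when $d=\Omega(n\gamma^2p^2/L^2)$. For $\gamma=L/\sqrt n$ this is order $\log^2(1/\delta)$ points, independently of $n$.

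On a fixed distribution, in contrast, stability and uniform convergence can together give more than either does alone.

\begin{cor}[power laws]\label{zipf}
Let $P$ be purely atomic with $\pi_j$ proportional to $j^{-\alpha}$, where $1<\alpha<2$. If $1\le p\le nq$ and $L/\sqrt n\le\gamma p\le L$, then, with constants depending only on $\alpha$,
\begin{equation}
\Psi(p)=\Theta\bigg(\frac{L}{\sqrt n}\Big[\Big(\frac{\gamma p\sqrt n}{L}\Big)^{2/\alpha-1}+\sqrt p\,\Big]\bigg).
\end{equation}
\end{cor}

\begin{proof}
Put $\lambda=\gamma p\sqrt n/L\ge1$ and $J=\lambda^{2/\alpha}$. Then $\sqrt n\,D(\gamma p/L)$ has the order of $\sum_{j\ge2}\min\{\lambda j^{-\alpha},j^{-\alpha/2}\}$. The terms with $j\le J$ sum to $\Ocal(J^{1-\alpha/2})$, and those with $j>J$ sum to $\Theta(\lambda J^{1-\alpha})$. Both expressions equal $\lambda^{2/\alpha-1}$. Finally, $s(p)=\sqrt{qp/n}$, where $q$ depends only on $\alpha$.
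\end{proof}

For $\gamma=L/\sqrt n$, the optimal bound thus grows like $\log(1/\delta)$ to the power $\max\{1/2,\,2/\alpha-1\}$, and every exponent in $[1/2,1)$ occurs. For another example, take $\alpha=3/2$, $L=1$, $\gamma=n^{-1/4}$ and a small constant $\delta$. The optimal rate is then $n^{-5/12}$, whereas \eqref{logfree} gives $n^{-1/4}$ and uniform convergence over all bounded losses gives $n^{-1/3}$.

The greedy packing in Theorem \ref{lower} searches through all histograms. Our last result replaces it, at one prescribed confidence level, by an explicit procedure. We count an arithmetic operation on reals, a comparison, a logarithm or a random draw as one step.

\begin{thm}[efficient lower bound]\label{efficient}
Let $n\ge2$, $\gamma,L>0$ and $\delta=e^{-p}$ with $p\ge12$. There are an integer $m$ and a randomized algorithm on $\Xcal=\{1,\dots,m\}$ with the following properties. It is $\gamma$-stable for the loss \eqref{loss} for every value of its random seed, and it runs in $\Ocal(n)+\delta^{-\Ocal(1+n\gamma^2/L^2)}$ steps. Under the uniform distribution on $\Xcal\times\{-1,1\}$, its error is $\Omega(\min\{L,\gamma p+L\sqrt{p/n}\})$ with probability at least $\delta$ over the sample and the seed.
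\end{thm}

\begin{proof}
Assume $L=1$. Let $k=\lfloor p/12\rfloor$, $\eps_k=\min\{1,\gamma k\}$, $b=\lceil n\eps_k^2/k\rceil\le1+n\gamma^2k$ and $m=kb$. We use the notation from the proof of Theorem \ref{lower}, with singleton cells. Since $m\ge n\eps_k^2$, \eqref{uniform} and \eqref{sbounds} give $\Psi(k)=\Omega(\min\{1,\gamma p+\sqrt{p/n}\})$. It suffices to obtain error $\Omega(\Psi(k))$ with probability at least $e^{-12k}$.

The seed includes a fair coin. On heads, the algorithm outputs the constant predictor $1$. By Lemma \ref{binomial} with $\theta=1/2$, this already gives error at least $s(k)/200$ with probability at least $e^{-8k}/2$, which settles case (a) of \eqref{dichotomy}. We now describe the algorithm on tails and analyze it in case (b).

\proofpart{Part 1: the algorithm}

Split $\sigma\in\{-1,1\}^m$ into blocks $\sigma^1,\dots,\sigma^k$ of length $b$, and put $M=\lceil e^{10k}\rceil$. For each $i\le k$ and $\tau\in\{-1,1\}^b$, the seed contains a standard exponential variable $E_{i,\tau}$ and a uniform residue $H_{i,\tau}$ modulo $M$, all independent. Call $\sigma$ a codeword if $\sum_iH_{i,\sigma^i}\equiv0\pmod M$, and define the score
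\[
\Phi_\Scal(\sigma)=\eps_k\langle\sigma,T(\Scal)\rangle-\sum_{i=1}^k\log E_{i,\sigma^i}.
\]
The output is $\sum_\sigma t_\sigma(\Scal)\,\sigma$, where
\[
t_\sigma(\Scal)=\min\Big\{1,\ \frac1{4k}\Big(\Phi_\Scal(\sigma)-\max_{\sigma'\ne\sigma}\Phi_\Scal(\sigma')\Big)_+\Big\}.
\]
Here $\sigma$ and $\sigma'$ range over codewords, and an empty maximum is $-\infty$.

At most one weight is positive. One replacement changes each score by at most $2\eps_k\le2\gamma k$, and so it changes each weight by at most $\gamma$. The output therefore moves by at most $2\gamma$ in $\ell_\infty$ norm, which proves $\gamma$-stability.

The output is determined by the two highest-scoring codewords. Scores and residues are both sums over blocks. We can therefore find these codewords by dynamic programming over the blocks, keeping the two best prefixes for each residue. Including the computation of $T$ and of the block scores, this takes $\Ocal(n+m2^b+kM2^b)$ steps, which is within the stated bound.

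\proofpart{Part 2: the probability of overfitting}

Fix $\Scal$, and let $\sigma_*$ maximize $\Phi_\Scal$ over all of $\{-1,1\}^m$. The law $Q_k(\cdot\mid\Scal)$ is the product of its block marginals $\nu_1,\dots,\nu_k$. Put $\xi_{i,\tau}=E_{i,\tau}/\nu_i(\tau)$ and $\xi_i=\min_\tau\xi_{i,\tau}$. Up to a term that does not depend on $\sigma$, the score $\Phi_\Scal(\sigma)$ equals $-\sum_i\log\xi_{i,\sigma^i}$.

In block $i$, the variables $\xi_{i,\tau}$ are independent exponentials whose rates $\nu_i(\tau)$ sum to $1$. So the minimizer $\sigma_*^i$ has law $\nu_i$, and $\xi_i$ is a standard exponential independent of it. In particular, $\sigma_*$ has law $Q_k(\cdot\mid\Scal)$. Given $\sigma_*^i$ and $\xi_i$, each other difference $\xi_{i,\tau}-\xi_i$ is exponential with rate $\nu_i(\tau)$, and its density is at most $\nu_i(\tau)$. Hence
\[
\E\bigg[\sum_\tau\Big(\frac{\xi_i}{\xi_{i,\tau}}\Big)^2\ \bigg|\ \Scal,\sigma_*\bigg]\le1+\E\int_0^\infty\frac{\xi_i^2}{(\xi_i+u)^2}\,du=1+\E[\xi_i]=2.
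\]
Call $\sigma\ne\sigma_*$ a rival if $\Phi_\Scal(\sigma)>\Phi_\Scal(\sigma_*)-4k$, and let $R$ be the number of rivals. Then
\[
R\le e^{8k}\sum_{\sigma\in\{-1,1\}^m}e^{2(\Phi_\Scal(\sigma)-\Phi_\Scal(\sigma_*))}=e^{8k}\prod_{i=1}^k\sum_\tau\Big(\frac{\xi_i}{\xi_{i,\tau}}\Big)^2.
\]
The blocks remain independent given $(\Scal,\sigma_*)$, so $\E[R\mid\Scal,\sigma_*]\le e^{8k}2^k\le M/2$.

The residues $\sum_iH_{i,\sigma^i}$ of two distinct sign vectors are independent and uniform, because in a block where the vectors differ they use different variables $H_{i,\tau}$. These residues are also independent of all scores. Given $(\Scal,\sigma_*)$, the probability that $\sigma_*$ is a codeword and no rival is a codeword is therefore at least
\[
\frac1M-\frac{\E[R\mid\Scal,\sigma_*]}{M^2}\ge\frac1{2M}.
\]
On this event the output is exactly $\sigma_*$. In case (b), \eqref{good} shows that $\Delta_\Scal(\sigma_*)\ge g_k/2\ge\Psi(k)/82$ with probability at least $3/4$. Taking the coin into account, the error is at least $\Psi(k)/82$ with probability at least $3/(16M)\ge e^{-12k}$.
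\end{proof}

By averaging, some fixed seed satisfies the same lower bound, so the algorithm can be made deterministic by storing that seed. The running time is polynomial in $n$ and $1/\delta$ when $\gamma=\Ocal(L/\sqrt n)$. We do not know whether such a running time is possible for all $\gamma$, or whether the dependence on $\delta$ can be made polynomial in $\log(1/\delta)$.

\section{Conclusion}

We have determined, up to universal constants, the generalization error that uniform stability permits on each distribution with $nq\ge1$ and at each failure probability $\delta\le e^{-8}$. The answer is the function $\Psi$ in \eqref{psi}, which depends on the distribution only through the masses of its atoms. The rate of \citet{liu2020} and its high-probability refinement are the special case in which all atoms are light. On every such distribution, a bound of smaller order must use some property of the algorithm or the loss beyond uniform stability and boundedness.

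\end{document}
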